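# Coordinated Multiagent Stochastic Shortest Path Is Hard to Approximate within Polynomial Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

In the coordinated multiagent stochastic shortest path problem, a controller steers $k$ agents through an MDP with $N$ states so as to minimize the expected time of the first arrival. We prove that approximating the optimum within a factor $N^{1/24-\varepsilon}$ is PSPACE-hard, even if the MDP is acyclic and only three arrival times are possible. Under the Exponential Time Hypothesis, the factor $N^{1/80}$ cannot be achieved in time $f(k)\cdot|I|^{o(k)}$, where $|I|$ is the input length. This holds even if, in addition, all agents start in the same state. On the positive side, we give polynomial-time algorithms with ratio $2\sqrt N$ for acyclic instances and with a constant ratio for road networks with geometric delays.

## 1 Introduction

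The stochastic shortest path problem asks how to bring one agent to a target of a Markov decision process (MDP) in the least expected time. Jonáš et al. [2026] introduced its multiagent version (MSSP), in which $k$ agents move simultaneously and only the first arrival counts. A typical application is an urgent delivery entrusted to several vehicles at once.

The agents are either *autonomous* or *coordinated* by a controller that observes all of them. Jonáš et al. compute an optimal coordinated strategy in the product of $k$ copies of the MDP, and they prove that the exact problem is PSPACE-hard. In their experiments, the product becomes impractical at four agents, whereas their heuristic for autonomous agents handles twenty. They ask whether the coordinated setting admits a comparably efficient synthesis algorithm.

Their lower bound does not settle this question, because the values it separates may be exponentially close. There are also reasons to hope for an approximation scheme. The agents never obstruct each other and share no resources. The static version, where each agent merely selects a distribution of its arrival time, has a fully polynomial approximation scheme for every fixed number of arrival times [Eppstein and Lueker, 2002]. We show that, nevertheless, even a very coarse approximation is intractable.

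**Our Contribution.** Let $N$ be the number of states. Our main results concern *acyclic* instances, where every agent arrives in fewer than $N$ steps. Hence, they do not rely on exponentially long waiting times.

**(1)** For every $\varepsilon>0$, approximating the optimal coordinated value within $N^{1/24-\varepsilon}$ is PSPACE-hard, even with *three* possible arrival times (Theorem 2). No polynomial-time controller guarantees the ratio $N^{1/25}$ unless $\mathsf{BPP}=\mathsf{PSPACE}$.

**(2)** Under the Exponential Time Hypothesis (ETH), the ratio $N^{1/80}$ requires time $|I|^{\Omega(k)}$ for all sufficiently large even $k$, even when the agents have a *common source* (Theorem 3). Thus, the product construction is optimal up to a constant in the exponent, also among algorithms that may err by this polynomial factor.

For acyclic instances, a simple algorithm achieves the ratio $2\sqrt N$, and the case of *two* arrival times is solvable exactly in polynomial time (Theorem 1). So, unless $\mathsf P=\mathsf{PSPACE}$, the best polynomial-time ratio for these instances is $N^{\Theta(1)}$.

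We also answer the question positively for *road networks with geometric delays*, a class containing the benchmarks of Jonáš et al. For any number of agents, we compute in polynomial time fixed routes that are within an absolute constant of the coordinated optimum (Theorem 4).

**Related Work.** Besides [Jonáš et al., 2026], the closest work is [Eppstein and Lueker, 2002]. They prove that the static problem is NP-complete for three arrival times. They also rule out constant ratios unless $\mathsf P=\mathsf{NP}$, using unboundedly many exponentially large arrival times. We borrow their encoding of a sum by three arrival times.

PSPACE-hardness of approximation is known for stochastic satisfiability and other games against nature [Condon et al., 1997], and for online stochastic matching [Papadimitriou et al., 2021]. The lower bounds for restless bandits [Papadimitriou and Tsitsiklis, 1999; Witter and Hellerstein, 2024] also involve independent processes. There, the processes communicate through a constraint imposed in every step. MSSP has no such constraint.

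We use $\mathsf{IP}=\mathsf{PSPACE}$ [Shamir, 1992; Shen, 1992] and the standard method of checking repeated strings by fingerprints in small space [Lipton, 1990; Condon, 1991]. Our chained hashing resembles interactive authentication [Gemmell and Naor, 1993]. Distributing a test among $k$ parties by means of a code is a known technique in parameterized inapproximability [Karthik et al., 2019].

## 2 Preliminaries

**MSSP Instances.** An instance $I$ consists of an explicitly given MDP with $N$ states and rational transition probabilities, and a list of $k$ agents. Agent $i$ has an initial state $\iota_i$ and a target set $T_i\not\ni\iota_i$. In each step, every agent performs an enabled action, and the successor states are drawn independently. We write $\mathit{Hit}_i$ for the first time agent $i$ visits $T_i$, and we put $\mathit{MHit}=\min_i\mathit{Hit}_i$. The encoding length of $I$ is $|I|$.

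**Strategies and Values.** A *coordinated strategy* selects all actions, possibly at random, based on the joint history. In an *autonomous profile*, each agent uses only its own history and its own randomness. We put $\mathit{Val}=\inf_\sigma\mathbb E_\sigma[\mathit{MHit}]$, where $\sigma$ ranges over coordinated strategies. Note that $\mathit{Val}\ge1$. The infimum is attained by a memoryless deterministic strategy computable in time $|I|^{O(k)}$ [Jonáš et al., 2026, Theorem 1].

The *price of autonomy* is the ratio of the autonomous optimum to $\mathit{Val}$. An algorithm *approximates $\mathit{Val}$ within $r$* if it outputs a number in $[\mathit{Val},\,r\cdot\mathit{Val}]$.

**Acyclic Instances.** An instance is *acyclic* if $T_i=\{\tau\}$ for all $i$, the state $\tau$ is absorbing, and there is no cycle among the other states. Then $\mathit{MHit}<N$. Its *arrival times* are the lengths of the paths from the initial states to the first visit of $\tau$. It has a *common source* if $\iota_1=\dots=\iota_k$.

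**ETH.** The hypothesis states that, for some $s>0$, 3-SAT with $n$ variables is not decidable in time $O(2^{sn})$ [Impagliazzo and Paturi, 2001].

## 3 The Complexity of Approximating MSSP

**Upper Bounds.** We first record what is easy to achieve.

**Theorem 1.** *For acyclic instances, the following holds.*

*(a) $\mathit{Val}$ is computable in polynomial space.*

*(b) An autonomous profile $\pi$ with $\mathbb E_\pi[\mathit{MHit}]\le2\sqrt N\cdot\mathit{Val}$ is computable in polynomial time.*

*(c) If there are at most two arrival times, an autonomous profile achieving $\mathit{Val}$ is computable in polynomial time.*

*Proof.* For (a), evaluate the Bellman recursion of the product MDP depth-first. Its depth is below $N$. All values are at most $N$ and have the common denominator $D^{kN}$, where $D$ is the product of the denominators in the input.

Let $q(s,t)$ be the least probability that one agent starting in $s$ does not reach $\tau$ within $t$ steps. It is computed, together with a strategy attaining it, by backward induction. A product of non-negative factors that are controlled separately is minimized factor by factor. Hence, by induction on $t$,
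$$\min_\sigma\mathit{Prob}_\sigma[\mathit{MHit}>t]=\prod_{i=1}^k q(\iota_i,t)=:q_t,$$
and an autonomous profile $\pi_t$ attains this minimum.

We obtain $\mathit{Val}\ge(t+1)q_t$ and $\mathbb E_{\pi_t}[\mathit{MHit}]\le t+Nq_t$. Taking $t=\lfloor\sqrt N\rfloor$ proves (b). If the arrival times are $t\le t'$, the objective equals $t+(t'-t)\mathit{Prob}[\mathit{MHit}>t]$, so $\pi_t$ is optimal. ∎

**Polynomial-Time Approximation.** A third arrival time makes approximation as hard as solving all acyclic instances exactly.

**Theorem 2.** *Let $0<\varepsilon<1/24$. Given an acyclic instance with three arrival times and an integer $B$, it is PSPACE-hard to distinguish*
$$\mathit{Val}\le B\qquad\text{from}\qquad\mathit{Val}>N^{1/24-\varepsilon}\cdot B.$$
*This holds even if all agents but one have the same initial state.*

The proof is in the Supplementary material. The difficulty is that no agent's transitions can depend on another agent. In our reduction, the agents interact through a single number, the sum of their final scores, and the controller pays heavily when this sum misses a prescribed value. We extract a consistency check from this in three steps.

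- A *leader* writes a transcript of an interactive proof. Each of many *followers* writes a word of its own and checks it by fingerprints. If the leader's transcript is rejecting, almost every follower must write a different word or fail its check.
- Each agent compresses its word into a short *tag*. With high probability, a word different from the leader's gets a different tag. This holds although the controller sees all random choices and may give the followers false ones.
- The tags are compared through *timing*. The leader tosses two coins at times determined by its tag, and each follower must guess them at times determined by its own tag. A follower with the leader's tag sees both coins in time. Any other follower has to guess one of them too early, which unbalances the sum.

The theorem also excludes controllers that never compute the value.

**Corollary 1.** *Suppose that a randomized polynomial-time algorithm, given an acyclic instance and the current history, selects joint actions so that $\mathbb E[\mathit{MHit}]\le N^{1/25}\cdot\mathit{Val}$. Then $\mathsf{BPP}=\mathsf{PSPACE}$.*

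*Proof.* Apply Theorem 2 with $\varepsilon<1/600$. The controller achieves at most $N^{1/25}B$ in the first case, and more than $2N^{1/25}B$ in the second case when $N$ is large. Since $\mathit{MHit}<N$, the average of $O(N^2)$ simulated runs distinguishes the two cases. ∎

**Dependence on the Number of Agents.** The proof of Theorem 2 uses many agents, one of which is far more influential than any other. The next theorem needs neither feature.

**Theorem 3.** *Assume ETH. There are constants $\eta>0$ and $k_0$ such that the following holds for every even $k\ge k_0$. No algorithm running in time $O(|I|^{\eta k})$ approximates $\mathit{Val}$ within $N^{1/80}$ on acyclic instances with $k$ agents, a common source, and three arrival times.*

In particular, ETH excludes the running time $f(k)\cdot|I|^{o(k)}$ for every function $f$. The problem is polynomial for each fixed $k$, but the degree must grow linearly with $k$. In the proof, every agent takes over a part of the leader's task; see the Supplementary material.

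## 4 Approximating $\mathit{Val}$ in Road Networks

An MDP is a *road network* if every enabled state-action pair $a$, called a *road*, moves the agent to a fixed state with some probability $1/\mu_a$ and otherwise leaves it in place. Thus, the crossing time is geometric with mean $\mu_a\ge1$. For a self-loop, we put $\mu_a=1$. The network may be directed and cyclic, and an agent may switch roads while waiting. The initial states and targets are arbitrary.

**Theorem 4.** *For every instance on a road network with $\mathit{Val}<\infty$, a memoryless deterministic autonomous profile $\pi$ with $\mathbb E_\pi[\mathit{MHit}]\le3000\cdot\mathit{Val}$ is computable in time polynomial in $|I|$. In particular, the price of autonomy in road networks is at most $3000$.*

Optimal single-agent strategies do not have this property. They prefer a delay-free route of length $k$ to one road with $\mu_a=k+1$, although $k$ agents on the latter achieve an expected first arrival time of at most $2$.

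**Plans.** A *plan* for agent $i$ is a simple path from $\iota_i$ to $T_i$ with a real budget $x_a\ge1$ on each road. Its *length* is $\sum_a x_a$ and its *weight* is $\prod_a\min(1,x_a/\mu_a)$. Let $U_i(u)$ be the largest weight of a plan of length at most $u$, or $0$ if there is none.

**Lemma 1.** *Every coordinated strategy satisfies $\mathit{Prob}[\mathit{Hit}_i\le t]\le9\,U_i(4t)$ for all $i$ and all integers $t\ge1$.*

*Proof.* Let $\lambda>0$, and consider the product of $1+\lambda\mu_a$ over the roads crossed by agent $i$ so far. Whichever road is attempted, one step multiplies this product by $1+\lambda$ in conditional expectation. Let $w$ be the walk crossed up to time $\mathit{Hit}_i$. Then
$$\mathbb E\Big[\mathbf 1_{\mathit{Hit}_i\le t}\prod_{a\in w}(1+\lambda\mu_a)\Big]\le(1+\lambda)^t\le e^{\lambda t}.\tag{1}$$

Suppose that $\mathit{Hit}_i\le t$. Let $d=d(w)$ be the least positive integer with $\sum_{a\in w}\min(\mu_a,t/d)\le2t$. Since $w$ has at most $t$ roads, $d\le t$. Put $\lambda=d/t$. By the minimality of $d$,
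$$\sum_{a\in w}\min(\lambda\mu_a,1)\ge2(d-1).$$

The budgets $x_a=\min(\mu_a,2/\lambda)$ are at least $1$ and sum to at most $4t$. Moreover,
$$\frac{x_a}{\mu_a}(1+\lambda\mu_a)\ge2^{\min(\lambda\mu_a,1)}.$$
For $\lambda\mu_a\le1$, this is the inequality $1+y\ge2^y$ on $[0,1]$. Otherwise, the left-hand side is at least $2$.

Deleting cycles from $w$ neither increases the length nor decreases the weight. Hence $U_i(4t)\prod_{a\in w}(1+\lambda\mu_a)\ge4^{d-1}$. For each fixed $d$, inequality (1) now gives
$$\mathit{Prob}[\mathit{Hit}_i\le t\text{ and }d(w)=d]\le4^{1-d}e^d\,U_i(4t).$$
The lemma follows because $\sum_{d\ge1}4^{1-d}e^d<9$. ∎

**The Algorithm.** For $t=1,2,4,\dots$, compute for each agent $i$ a heaviest plan of length at most $5t$ whose budgets are multiples of $t/N$. Let $V_i$ be its weight, or $0$ if there is no such plan. Stop as soon as $\sum_iV_i\ge1/18$. Each agent follows the path of its plan, and agents without a plan use any memoryless deterministic strategy.

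*Proof of Theorem 4.* The plans are found by dynamic programming over the current state and the at most $5N$ remaining budget units, followed by deleting cycles. Rounding budgets up shows that $V_i\ge U_i(4t)$.

If $t\ge2\mathit{Val}$, an optimal strategy has $\mathit{Prob}[\mathit{MHit}\le t]\ge1/2$. Lemma 1 and the union bound then give $\sum_iV_i\ge1/18$. So the algorithm stops with $t<4\mathit{Val}\le4N\max_a\mu_a$, after polynomially many iterations.

We claim that, from any state on its path, agent $i$ arrives within $20t$ steps with probability at least $V_i/2$. By Markov's inequality, with probability at least $1/2$ the remaining roads with $\mu_a\le2x_a$ take at most four times their total budget. Independently, each other road is crossed within $\lceil2x_a\rceil\le4x_a$ steps with probability at least $1-e^{-2x_a/\mu_a}\ge x_a/\mu_a$. This proves the claim.

Therefore, given that nobody has arrived yet, the next $20t$ steps contain an arrival with probability at least $1-e^{-1/36}\ge1/37$. We obtain $\mathbb E_\pi[\mathit{MHit}]\le740t<3000\cdot\mathit{Val}$. ∎

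## 5 Conclusions

Under standard assumptions, Coordinated MSSP has no efficient general algorithm with a subpolynomial worst-case ratio. Better guarantees require restrictions on the MDP. Acyclicity and a common source are not sufficient, whereas the structure of road networks is.

For acyclic instances, the optimal exponent of the ratio lies between $1/24$ and $1/2$ and remains open. We also do not know whether polynomial ratios are PSPACE-hard with a common source. The constant in Theorem 4 has not been optimized.

# Supplementary Material

## A Tools for the Reductions

We describe MDPs as programs. The state of an agent consists of the step number and the data it stores. An agent *chooses* a value by taking an action, and *draws* a value by a uniformly random transition. In all other steps, it has a single deterministic action. No agent reads the data of another agent; only the controller does.

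**Balancing Games.** A *balancing game* $G$ is an MDP with layers $0,\dots,h$, where all transitions lead to the next layer, together with $k$ agents starting in layer $0$. Each state of the last layer has an integer *width* $\omega\ge1$ and a *score* in $\{0,\dots,\omega\}$. All final states reachable by agent $i$ have the same width $\omega_i$. Put $W=\sum_i\omega_i$. If the agents finish with scores $a_1,\dots,a_k$, the *imbalance* is
$$Z=\frac1W\sum_{i=1}^k a_i-\frac12.$$
The size $|G|$ is the length of a description listing the non-zero transitions, with all $\omega_i$ in unary.

The next lemma adapts the encoding from the proof of [Eppstein and Lueker, 2002, Theorem 1].

**Lemma 2.** *Given $G$ and an integer $R\ge\max(|G|,2)$, one can construct in time $R^{O(1)}$ an acyclic instance with the same agents and initial states, at most three arrival times, and $N\le2R^3$, such that:*

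*(a) if some strategy in $G$ ensures $Z=0$, then $\mathit{Val}\le h+3$;*

*(b) if every deterministic strategy in $G$ has $\mathit{Prob}[|Z|\ge\gamma]\ge p$, then $\mathit{Val}\ge pR^{2\gamma}/3$.*

*Proof.* The interval $[(2R^2)^{-1/W},R^{-2/W}]$ has length at least $R^{-2}(1-2^{-1/W})\ge1/(2WR^2)$. Find a multiple $\beta$ of $1/(2WR^2)$ in it. Then $\rho=\beta^{-W/2}$ lies in $[R,\sqrt2R]$.

Add a deterministic chain $D_{R+R^3}\to\dots\to D_1\to D_0=\tau$. From a final state with score $a$ and width $\omega$, the only action leads to

- $\tau$ with probability $1-\beta^a$,
- $D_R$ with probability $\beta^a-\beta^{2\omega-a}$,
- $D_{R+R^3}$ with probability $\beta^{2\omega-a}$.

We have $N\le R^3+2R+1\le2R^3$. Conditioned on the play of $G$, the expectation of $\mathit{MHit}$ is
$$h+1+R\,\beta^{\sum_ia_i}+R^3\beta^{2W-\sum_ia_i}\;=\;h+1+\frac R\rho\,\rho^{-2Z}+\Big(\frac R\rho\Big)^3\rho^{2Z}.$$
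This is at most $h+3$ if $Z=0$, and it is always at least $2^{-3/2}R^{2|Z|}$. Since an optimal deterministic strategy exists, both claims follow. ∎

**Readers.** Let $\varphi$ be a CNF formula with $n$ variables and $m$ clauses. Let $F_1$ be the field with $2^b$ elements, and put $d=\lceil n/b\rceil$. Split an assignment $x\in\{0,1\}^n$ into $d$ blocks of $b$ bits, padding with zeros. The blocks are the coefficients of a polynomial $p_x$ over $F_1$ of degree less than $d$.

A *word* is a concatenation $y=y^0y^1\cdots y^m$ of assignments, so it has length $L=n(m+1)$. It is *valid* for a *seed* $\xi\in F_1$ if, for every $j\ge1$, the assignment $y^j$ satisfies clause $j$ and $p_{y^j}(\xi)=p_{y^0}(\xi)$.

For a given seed, validity is checked bit by bit by a *reader* with $O(|F_1|^2)$ states per position. The reader stores $p_{y^0}(\xi)$ and the partial sum for the current assignment, to which each bit contributes a known field element. It also keeps one flag for the current clause and one for earlier failures.

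**Lemma 3.** *If $x$ satisfies $\varphi$, the word $xx\cdots x$ is valid for every seed. If $y^0$ does not satisfy $\varphi$, then $y$ is valid for fewer than $d$ seeds.*

*Proof.* The first claim is immediate. Suppose that $y^0$ violates clause $j$ and $y$ is valid for some seed. Then $y^j\ne y^0$, and every seed for which $y$ is valid is a root of the non-zero polynomial $p_{y^j}-p_{y^0}$. ∎

**Tags.** Let $F_2$ be another finite field. A *tag* is a pair $(r,v)\in F_2^2$, initially $(0,0)$. In each of $L$ rounds, an agent writes a bit $y_t$, obtains a *key* $r'\in F_2$, and updates its tag by
$$(r,v)\mapsto\big(r',\;v+r\,r'+y_t\,(r')^2\big).$$

**Lemma 4.** *Consider two agents. Suppose that, in each round, the first agent draws its key after both have written their bits. The second agent obtains its key arbitrarily, possibly depending on the first agent's key. Then the probability that the words differ and the final tags coincide is at most $2L/|F_2|$.*

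*Proof.* On this event, there is a round in which the two triples $(r,v,y_t)$ differ but the updated tags coincide. In that round, both agents use the same key, since the key is part of the new tag. This key is a root of the difference of their polynomials $v+rX+y_tX^2$. The difference is non-zero, has degree at most two, and is fixed before the first agent draws. The lemma follows by a union bound over the rounds. ∎

**The Timing Test.** Every participant has a *label* in $\{0,\dots,A\}$. The test consists of steps $1,\dots,4A+4$. Put
$$t_1(u)=2u+1,\qquad t_2(u)=4A+3-2u.$$
A *tosser* with label $u$ draws bits $c_1,c_2$ in steps $t_1(u)$ and $t_2(u)$. A *guesser* with label $v$ chooses bits $g_1,g_2$ in steps $t_1(v)+1$ and $t_2(v)+1$. If $v=u$, the controller can ensure $g_1=c_1$ and $g_2=c_2$.

**Lemma 5.** *Consider one tosser and several guessers, a fraction $\alpha$ of which have a label different from the tosser's. Fix a deterministic strategy. Let $\bar g(c_1,c_2)$ be the resulting average of $g_1+g_2$ over the guessers, and put $\Delta(c_1,c_2)=\bar g(c_1,c_2)-c_1-c_2$. Then $\Delta(0,0)\ge0$. Moreover, for every real $\theta$, some outcome of the coins satisfies $|\Delta+\theta|\ge\alpha/4$.*

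*Proof.* The first claim is trivial. Let $\alpha_-$ and $\alpha_+$ be the fractions of guessers with $v<u$ and $v>u$, respectively.

A guesser with $v<u$ chooses $g_1$ before the first toss. Hence
$$\bar g(1,1)-\bar g(0,0)\le2-\alpha_-,\quad\text{i.e.,}\quad\Delta(0,0)-\Delta(1,1)\ge\alpha_-.$$
Every guesser chooses $g_1$ before the second toss, and a guesser with $v>u$ also chooses $g_2$ before it. Hence
$$\bar g(1,1)-\bar g(1,0)\le1-\alpha_+,\quad\text{i.e.,}\quad\Delta(1,0)-\Delta(1,1)\ge\alpha_+.$$
So two values of $\Delta$ differ by at least $\alpha/2$, which proves the second claim. ∎

## B Proof of Theorem 2

A *stochastic formula* is a CNF formula $\varphi$ whose variables $x_1,\dots,x_n$ are set in this order, each either by a player or by a fair coin, as specified in the input. Its *value* is the largest probability with which the player can satisfy $\varphi$.

Every language in PSPACE has a polynomial-time public-coin interactive proof with completeness $1$ and soundness error at most $1/2$ [Shamir, 1992; Shen, 1992]. Encode the verifier's final decision in CNF, with the auxiliary variables set last by the player. It follows that distinguishing stochastic formulae of value $1$ from those of value at most $1/2$ is PSPACE-hard. We reduce from this problem.

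**Construction.** Fix an integer $\ell\ge1/(8\varepsilon)$. The game $G$ has one leader and $K=\ell n$ followers, and the followers share their initial state. Let $F_1$ and $F_2$ be the smallest fields of characteristic two with $|F_1|\ge4K^2$ and $|F_2|\ge16LK$.

1. Each follower draws a seed from $F_1$.
2. Rounds $t=1,\dots,L$ follow, each with four steps.
   - The leader writes a bit. It is drawn if $t\le n$ and $x_t$ is a coin variable, and chosen otherwise.
   - Each follower chooses a bit and feeds it to its reader.
   - The leader draws a key and updates its tag.
   - Each follower chooses a key and updates its tag.
3. Number the tags by $1,\dots,A$, where $A=|F_2|^2$. Every agent takes the number of its tag as its label, except that a follower whose word is invalid for its seed takes the label $0$.
4. The timing test is run with the leader as the tosser and the followers as the guessers.

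The leader has width $2K$ and score $K(2-c_1-c_2)$. A follower has width $2$ and score $g_1+g_2$. Hence $W=4K$ and $Z=\Delta/4$. Apart from the step number, each agent stores only a constant number of field elements and bits. So $G$ is constructible in polynomial time.

**Formulae of Value 1.** The leader produces a satisfying assignment $x$ by playing optimally, and then repeats it $m$ times. The followers copy its bits and keys. By Lemma 3, all their words are valid, so all labels coincide. The followers then copy both coins, and $Z=0$.

**Formulae of Value at Most 1/2.** Fix a deterministic strategy, and let $y$ be the leader's word. Consider the following three events.

- The assignment $y^0$ satisfies $\varphi$. Seeds and keys are independent of the coins for the variables, so the leader's choices form a randomized strategy for the formula. Thus, the probability is at most $1/2$.
- Two followers have the same seed. The probability is at most $K^2/(2|F_1|)\le1/8$.
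- Some follower has the leader's final tag but a word other than $y$. By Lemma 4, the probability is at most $2LK/|F_2|\le1/8$.

With probability at least $1/4$, none of these events occurs. Then every follower with the leader's label has written $y$, and $y$ is valid for its seed. By Lemma 3, there are fewer than $d\le n$ such followers. Hence $\alpha\ge1-1/\ell$.

By Lemma 5, one of the four outcomes of the coins gives $|Z|\ge\alpha/16$. Consequently,
$$\mathit{Prob}\big[\,|Z|\ge(1-1/\ell)/16\,\big]\ge1/16.$$

**The Gap.** Put $B=h+3$. Apply Lemma 2 with a polynomially bounded $R\ge|G|$ such that $R^{2\varepsilon}>96B$. In the first case, $\mathit{Val}\le B$. In the second case,
$$\mathit{Val}\ \ge\ \frac{R^{1/8-\varepsilon}}{48}\ >\ 2B\,R^{1/8-3\varepsilon}\ \ge\ B\,N^{1/24-\varepsilon},$$
because $N\le2R^3$. ∎

## C Proof of Theorem 3

Fix an even $k$. Let $\varphi$ be a 3-CNF formula with $n$ variables and $m=O(n^3)$ clauses, where $n$ is sufficiently large in terms of $k$. Let $|F_1|=2^b$ with $b=\lceil2n/k\rceil$, so that $d\le k/2$. Fix distinct seeds $\xi_1,\dots,\xi_k$. Let $F_2$ be the smallest field of characteristic two with $|F_2|\ge4Lk^2$.

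A *signature* is a $k$-tuple of tags. A *challenge* $z$ is a list of $k$ pairs $(U_j,H_j)$, where $U_j$ is a signature and $H_j\subseteq\{1,\dots,k\}$ has exactly $k/2$ elements. For a signature $U$, we put $z(U)=H_j$ for the first $j$ with $U_j=U$, and $z(U)=H_1$ if there is no such $j$. We identify the challenges with the labels $0,\dots,A$. Note that $A=n^{O(k^2)}$.

**Construction.** All $k$ agents start in the same state and run the following program.

1. Choose a *role* $j\in\{1,\dots,k\}$.
2. Maintain $k$ tags during $L$ rounds, each with three steps.
   - Choose a bit and feed it to the reader for $\xi_j$.
   - Draw the key for tag number $j$.
   - Choose the keys for the other tags, and update all $k$ tags.

   Let $U$ be the final signature.
3. Draw a challenge. In the next step, choose $k$ challenges $z_1,\dots,z_k$, called *claims*.
4. Run the timing test, acting simultaneously as a tosser labeled by the drawn challenge and as $k$ guessers labeled $z_1,\dots,z_k$. Let $c_1,c_2$ be the coins, and let $g_1^l,g_2^l$ be the bits of the $l$-th guesser.

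The *surcharge* $o^l$ of the claim $z_l$ is $0$ if the agent's word is valid for $\xi_j$ and $j\notin z_l(U)$. Otherwise, it is $1$. Each agent has width $5k$ and score
$$k(2-c_1-c_2)+\sum_{l=1}^k\big(g_1^l+g_2^l+o^l\big).$$
Thus $W=5k^2$. The resulting game $G$ has horizon $h=n^{O(k^2)}$ and size $2^{2b}n^{O(k^3)}$.

**Satisfiable Formulae.** Agent $i$ chooses role $i$. All agents write $xx\cdots x$ for the same satisfying assignment $x$, and they copy the keys for tag $l$ from agent $l$. So all words are valid, and all agents obtain the same signature.

As its $l$-th claim, every agent chooses the challenge drawn by agent $l$, and its $l$-th guesser copies the coins of agent $l$. The coins then cancel in the total score. For each $l$, exactly $k/2$ agents have $o^l=1$. The total score is therefore $2k^2+k^2/2=W/2$, and $Z=0$.

**Unsatisfiable Formulae.** Fix a deterministic strategy; it determines the roles. For each pair of agents, apply Lemma 4 to the tag indexed by the role of the first agent. With probability at least $1/2$, any two agents with equal signatures have equal words. Condition on such a history of phases 1 and 2.

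Consider the agents with a given signature $U$ whose word is valid for their seed. They have all written the same word. By Lemma 3, they hold fewer than $d\le k/2$ distinct roles. At most $k$ signatures occur, so there is a challenge $z$ such that $z(U)$ contains these roles for every occurring $U$. Thus, the claim $z$ has surcharge $1$ for *every* agent.

With probability $(A+1)^{-k}$, all agents draw $z$. Condition on this event. Let $\alpha$ be the fraction of the $k^2$ claims that differ from $z$, and let $\bar o$ be the average surcharge. Then $\bar o\ge1-\alpha$, and $\bar o$ is fixed before the timing test.

Consider the four continuations in which all agents obtain the same pair of coins $(c_1,c_2)$. Each has probability $4^{-k}$. All agents toss in the same steps, so these continuations form a timing test with one tosser and $k^2$ guessers. In each of them, the total score is $k^2(2+\Delta+\bar o)$, and hence
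$$Z=\frac{\Delta+\bar o-1/2}{5}.$$
We apply Lemma 5 in two cases.

- If $\alpha\le2/5$, then $\bar o-1/2\ge1/10$, and the outcome $(0,0)$ gives $Z\ge1/50$.
- If $\alpha>2/5$, take $\theta=\bar o-1/2$. Some outcome gives $|Z|\ge\alpha/20>1/50$.

Therefore,
$$\mathit{Prob}\big[\,|Z|\ge1/50\,\big]\ \ge\ p:=\tfrac12\,(4A+4)^{-k}=n^{-O(k^3)}.$$

**The Gap and the Running Time.** Apply Lemma 2 with $R=2^{3b}$, which exceeds $|G|$ for large $n$. If $\varphi$ is satisfiable, then $\mathit{Val}\le h+3$. Otherwise,
$$\mathit{Val}\ \ge\ pR^{1/25}/3\ >\ (h+3)\,N^{1/80}.$$
The last inequality holds for large $n$. Indeed, $N\le2R^3$ and $3/80<1/25$, and $R$ is exponential in $n$ while $h$ and $1/p$ are polynomial in $n$ for fixed $k$. So an approximation within $N^{1/80}$ decides whether $\varphi$ is satisfiable.

For large $n$, both the construction time and $|I|$ are at most $R^{O(1)}\le2^{Cn/k}$, where $C$ is an absolute constant. An algorithm with running time $O(|I|^{\eta k})$ would thus decide 3-SAT in time $O(2^{Cn/k}+2^{C\eta n})$. Let $s$ be the constant from ETH. For $\eta=s/C$ and $k\ge k_0=\lceil C/s\rceil$, this contradicts the hypothesis. ∎
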